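# Filter Memory Trees: The Optimal Query Time for Learning a Tree One Router at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual Memory Trees were proposed as a linear-space, logarithmic-time memory whose routers are learned by a reduction. We determine how fast such a memory can be if it must retrieve well whenever a good tree exists.

Our setting has $n$ fixed memories, i.i.d. queries with one target each, and an arbitrary finite router class, accessed through an oracle that optimizes any objective of a single router. The learner outputs a tree of tests in which a query may follow several branches. Suppose a self-consistent tree with logarithmic depth and leaf size always retrieves the target. Then the best query time that polynomially many oracle calls can guarantee in linear space is
$$\exp\big(\Theta(\sqrt{\ln n\,\ln\ln n})\big).$$
We also determine the exponent, up to constant factors, when the good tree has any error $\varepsilon$. The lower bound needs no complexity assumption and holds even when the good tree is balanced and the query distribution is known. The matching algorithm sees only the rewards of the memories it returns. Its output is self-consistent and stores each memory once.

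## 1 Introduction

People get better at recalling the right experience without ever being shown how their memories should be filed. Sun et al. (2019) asked the same of a data structure. Their Contextual Memory Tree (CMT) sends stored keys and incoming queries through the same learned routers, and it trains each router with a black-box learner. They aim for logarithmic time, linear space, incremental operation, learning from reward, and *self-consistency*, meaning that a stored key retrieves its own memory.

Their learning guarantee is local: each router approaches a local optimum of its own objective. This leaves open the global question. *If an accurate memory tree exists, can a reduction learn a fast and accurate memory?*

We fix $n$ memories and repeat the following interaction.

1. A query $x$ and a hidden target memory $y$ are drawn from a distribution $D$.
2. The learner sees $x$ and returns some memories.
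3. Each returned memory earns reward $1$ if it is $y$, and $0$ otherwise.

Suppose some self-consistent tree with logarithmic depth and leaf size misses the target with probability at most $\varepsilon$. Consider learners that fit one router per oracle call and output a linear-space tree of tests (both notions are defined in §2.1). We find their optimal worst-case query time:

| Error $\varepsilon$ of the good tree | Optimal query time |
|---|---|
| $0$ | $\exp\big(\Theta(\sqrt{\ln n\ln\ln n})\big)$ |
| $\exp(-(\ln n)^a)$, $0<a<1/2$ | $\exp\big(\Theta((\ln n)^{1-a}\ln\ln n)\big)$ |
| $(\ln n)^{-k}$, constant $k\ge1$ | $n^{\Theta(1/k)}$ |

So no choice of node objective gives a global guarantee with polylogarithmic time and linear space, even when a perfect balanced CMT exists. Subpolynomial time is achievable in that case. It takes $n^{1+o(1)}\ln(2N)$ rounds of reward feedback, where $N$ is the number of routers, and it needs no weak learning assumption.

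Our guarantees concern whether the target is among the returned candidates. We do not study the scorer that ranks them, and our algorithm trains in stages rather than incrementally.

### 1.1 Existing Approaches

**Learned trees.** LOMTree (Choromanska & Langford, 2015) and Recall Tree (Daumé et al., 2017) have boosting guarantees in the style of Kearns & Mansour (1999), which assume that a useful split exists at every node. Eigen Memory Trees (Rucker et al., 2022) obtain self-consistency by freezing unsupervised routers. Khanna et al. (2026) are closest to us in aim. They learn partition trees for nearest neighbor search in $\mathbb R^d$, whereas we assume no geometry.

**Competing with the best tree.** General decision trees are learnable in quasi-polynomial time (Ehrenfeucht & Haussler, 1989). For threshold trees with one leaf for each of $k$ clusters, Bandyapadhyay et al. (2021) give a $(k-1)$-approximation of the error, without controlling depth.

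**Hardness.** Blanc et al. (2020) prove lower bounds for top-down decision tree heuristics. Hazan & Koren (2016) prove lower bounds for online learning with optimization oracles. Wikum et al. (2026) show that query encoders can be hard to learn from statistical queries.

**Techniques.** Our algorithm uses separate-and-conquer rule learning (Rivest, 1987; Pagallo & Haussler, 1990) to build a learned analogue of locality-sensitive filters (Becker et al., 2016). Our lower bound borrows two ideas from near neighbor search: hypercontractivity (Panigrahy et al., 2010; Andoni et al., 2017), and the observation that a partition with a short description cannot adapt to random data (Andoni & Razenshteyn, 2016). Those works show that no fast structure of a given kind exists. In our instances a perfect one exists, but a reduction cannot find it or any substitute for it.

## 2 The Filter Memory Tree

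### 2.1 Data Structures

Memory $i\in[n]$ has a key $z_i\in\mathcal X$, and $D$ is a distribution on $\mathcal X\times[n]$. The class $\mathcal G$ consists of $N$ named routers $g:\mathcal X\to\{0,1\}$. A *literal* is a router or its negation.

**Definition 2.1.** An **$(h,b,\varepsilon)$ reference tree** is a binary decision tree over $\mathcal G$ of depth at most $h$ such that at most $b$ keys reach each leaf, and $x$ and $z_y$ reach different leaves with probability at most $\varepsilon$ for $(x,y)\sim D$.

This is the routing structure of a self-consistent CMT. The learner may output something more general.

**Definition 2.2.** A **filter tree** is a rooted tree with a bucket of memories at each node and a test at each non-root node. A test is a Boolean circuit of fan-in two whose inputs are routers. A query reaches the root, and it reaches each child of a reached node whose test it passes. It returns the buckets of all reached nodes.

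The size of a test counts its inputs and gates, and is at least one. We measure a filter tree as follows.

- Its *space* is the total size of its tests and buckets.
- The *cost* of a query is the total size of the buckets at reached nodes and of the tests at their children.
- Its *query time* is the expected cost under $D$.
- Its *error* is the probability that $y$ is not returned.
- It is *self-consistent* if the query $z_i$ returns $i$, for every $i$.

Filter trees include decision trees, forests, trees with replicated memories, and trees that route by ensembles of routers.

**Definition 2.3.** A **reduction** accesses $\mathcal G$ only through a *node oracle*. In each call it supplies an arbitrary real-valued score of one router's name and values. It receives the name and all values of a router with the highest score, with ties broken by a fixed order on names. Its output uses only routers it has received.

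The score may depend on all data and all earlier routers. Importance-weighted classification, entropy reduction and CMT's balanced reward objective are special cases.

### 2.2 Algorithms

The algorithms are given $n,N,h,b$ and an integer $K$ with $9H^2\le K\le n$, where $H=\max\{h,\ln 2n,4\}$. Put
$$\gamma=\frac1K,\qquad \eta=\frac{\ln 3H}{\ln K}\le\frac12,\qquad \Gamma=\exp\Big(\frac{14\ln(2n)\ln H}{\ln K}\Big).$$
With $C_0$ a large absolute constant, the sample sizes are
$$m_0=\lceil 8n(K^3\ln(2N+1)+\ln K)\rceil,\qquad M=\lceil K^2(bK^2\ln(n+1)+K^5\ln(2N+1)+\ln K)\rceil,$$
$$m_1=\lceil4nK\Gamma M\rceil,\qquad m_2=\lceil C_0K^2n\ln(2nN)\rceil .$$

We first observe $m_0$ queries. Let $\nu$ be the equal mixture of their empirical distribution and the uniform distribution on keys. We identify a node $v$ with the set of points reaching it, so $\nu(v)$ measures its load.

An *item* consists of a memory $i$, a positive weight, and a set of literals that it *accepts*. Every accepted literal is true on $z_i$. We write $w(A)$ for the total weight of a set of items.

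**Algorithm 1** FindLiteral(items $A$, distribution $\mu$)

1. For a literal $f$, let $p(f)$ be the fraction of $w(A)$ that accepts $f$.
2. Call $f$ *useful* if $\gamma/h\le p(f)\le1-\gamma/h$ and $\mu(f)\le p(f)^{1-\eta}$.
3. Call the oracle, scoring $g$ by whether $g$ or $\neg g$ is useful.
4. Return a useful literal, or fail if there is none.

A useful literal sheds load almost as fast as it sheds items. Cover joins such literals into conjunctions. Items rejected by one conjunction remain available to the next.

**Algorithm 2** Cover(node $v$, items $E$ whose keys reach $v$)

Set $R\leftarrow E$. While $w(R)>\gamma w(E)$, do the following.

1. If some memory carries more than a $\gamma/(2b)$ fraction of $w(R)$, put it in the bucket of $v$, delete its items from $R$, and start the next iteration.
2. Otherwise set $A\leftarrow R$ and let $C$ be the empty conjunction.
3. While $w(A)>\gamma w(R)$, call FindLiteral$(A,\nu(\cdot\mid v\wedge C))$. If it fails, end Cover. Otherwise append its literal to $C$ and keep in $A$ only the items accepting it.
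4. Give $v$ a new child with test $C$ and items $A$. Delete $A$ from $R$.

The items left in $R$ when Cover ends are *dropped*.

A blind guess earns a reward with probability only $1/n$. Explore therefore builds a temporary tree, using each level to narrow the guesses for the next. In this tree, the *route* of a pair $(x,y)$ starts at the root. At node $v$, the pair is *found* if $y$ is in the bucket. Otherwise it moves to the first child whose test holds on both $x$ and $z_y$. If there is no such child, it is *lost*.

**Algorithm 3** Explore()

Start with a root, and process each nonempty level as follows.

1. For each node $v$ on the level, let $S_v=\{i:z_i\text{ reaches }v\}$.
2. Play $m_1$ rounds. For each $v$ on the level that the query $x$ reaches, return a uniformly random $i\in S_v$. If this guess is rewarded and the route of $(x,i)$ passes through $v$, record $(x,i)$ at $v$.
3. At each $v$ with at least $M$ records, run Cover on the first $M$. A record $(x,i)$ is an item of weight one that accepts the literals true on both $x$ and $z_i$.

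The temporary tree may hold many copies of a memory. Learn uses it to collect labeled queries, and then places each memory once.

**Algorithm 4** Learn()

1. Form $\nu$ and run Explore.
2. Play $m_2$ rounds, returning everything that the temporary tree returns. Let $E_i$ be the multiset of queries on which memory $i$ is rewarded.
3. For each nonempty $E_i$, make one item of weight $|E_i|/m_2$. It accepts the literals that are true on $z_i$ and on at least a $1-K^{-4}$ fraction of $E_i$.
4. Run Cover on these items at a new root, and recursively at each child on that child's items.
5. Collapse every maximal subtree storing at most $K^6$ memories into one bucket at its root.
6. Put all memories not yet stored in a decision tree that shares the root. While a leaf has $s>2b$ keys, split it by a router, found with one oracle call, that sends at least $s/(2h)$ keys each way.

## 3 Properties

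### 3.1 Learning, Storage and Self-Consistency

**Theorem 3.1 (Learning).** Suppose an $(h,b,\varepsilon)$ reference tree exists, $9H^2\le K\le n$, and $\varepsilon\le K^{-7}$. Let $W=bK^9\Gamma$. Then Learn is a reduction that uses $O(nW)$ oracle calls and $O(nW\ln(2nN))$ rounds of reward feedback. Moreover:

1. Its output is self-consistent, stores every memory exactly once, and has space $O(n)$.
2. The expected error of its output is at most $3/\sqrt K$.
3. With probability at least $1-1/K$ over the first $m_0$ queries, the output has query time $O(W)$, and each training round returns $O(W)$ memories in expectation.

The proof is in Appendices A.1–A.4. The space bound concerns the output, since training uses additional temporary storage.

For polylogarithmic $h,b$ and $\varepsilon=0$, we can take $W=n^{o(1)}$, so $n^{1+o(1)}\ln(2N)$ rewards suffice. This depends on the reference tree being self-consistent.

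**Claim 3.2.** For $n$ a power of two, there is a distribution over problems with $N=\log_2n$ and the following properties. Each problem admits a decision tree with zero error, space $O(n)$ and query time $O(\log n)$, whose buckets are unrelated to the keys. Any learner that observes at most $n^2/50$ rewards and outputs a tree of query time at most $n/50$ has expected error above $1/2$.

The proof is in Appendix A.5.

### 3.2 Computational Time

For $\varepsilon\in[0,1]$, define
$$\kappa=\min\Big\{\sqrt{\ln n\ln\ln n},\ \ln\frac{\ln n}{\varepsilon}\Big\},\qquad \tau=\frac{\ln n\,\ln\ln n}{\kappa}.$$
The second entry of the minimum is infinite when $\varepsilon=0$. For large $n$ we have $\ln\ln n\le\kappa\le\tau\le\ln n$.

**Theorem 3.3 (Lower bound).** Let $n$ be sufficiently large, $\varepsilon\in[0,1]$, and $T=e^{\tau/1000}$. For every randomized reduction making at most $Q$ oracle calls, where $1\le Q\le\exp(n^{1/20})$, there is a problem with $N\le n^3Q$ such that:

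1. It has a $(\log_2n,\ 90\ln n,\ \varepsilon)$ reference tree in which every child holds at least a quarter of its parent's keys.
2. Even when given $D$ and the keys, the reduction has probability $o(1)$ of outputting a filter tree with space at most $nT$, query time at most $T$ and error at most $1/2$.

The proof is in Appendices A.6–A.9. A router in the reference tree only has to be reliable on the memories that its ancestors send to it, so we make it noisy on others. We then add many decoys that have the same individual distribution but do not fit together. A node oracle returns only decoys, and hypercontractivity shows that no small, fast, accurate tree can be built from them.

**Corollary 3.4 (Optimal query time).** Consider problems with a $(\log_2n,\,90\ln n,\,\varepsilon)$ reference tree. Require a reduction to make polynomially many oracle calls and, with probability at least $2/3$, to output a filter tree with linear space and error at most $1/2$. The best query time that it can guarantee along with these is $e^{\Theta(\tau)}$, uniformly in $\varepsilon$.

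*Proof.* Theorem 3.3 gives the lower bound. If $\kappa<100\ln\ln n$, a single bucket has query time $n=e^{O(\tau)}$. Otherwise take $K=\lfloor e^{\kappa/8}\rfloor$. For large $n$ we have $9H^2\le K\le n$ and $\ln(1/\varepsilon)\ge\kappa-\ln\ln n\ge7\ln K$. Theorem 3.1 applies with $\ln W=O(\kappa+\tau)=O(\tau)$, and Markov's inequality bounds the error. ∎

## 4 Conclusion

For general router classes, fitting one router at a time cannot guarantee an accurate filter tree with linear space and polylogarithmic time. When a perfect logarithmic-time CMT exists, it can guarantee time $\exp(O(\sqrt{\ln n\ln\ln n}))$ from rewards alone, and this is optimal up to the constant in the exponent.

To be faster in linear space, a method must leave this model. It could train routers jointly, exploit a particular router class, or use another search structure, such as a graph. Attaining the upper bound with fully incremental updates remains open.

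## References

- Andoni, Laarhoven, Razenshteyn, Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
- Andoni, Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG, 2016.
- Bandyapadhyay, Fomin, Golovach, Lochet, Purohit, Simonov. How to find a good explanation for clustering? arXiv:2112.06580, 2021.
- Becker, Ducas, Gama, Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.
- Blanc, Lange, Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. ITCS, 2020.
- Choromanska, Langford. Logarithmic time online multiclass prediction. NIPS, 2015.
- Daumé, Karampatziakis, Langford, Mineiro. Logarithmic time one-against-some. ICML, 2017.
- Ehrenfeucht, Haussler. Learning decision trees from random examples. Information and Computation, 1989.
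- Hazan, Koren. The computational power of optimization in online learning. STOC, 2016.
- Kearns, Mansour. On the boosting ability of top-down decision tree learning algorithms. JCSS, 1999.
- Khanna, Padaki, Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Pagallo, Haussler. Boolean feature discovery in empirical learning. Machine Learning, 1990.
- Panigrahy, Talwar, Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- Rivest. Learning decision lists. Machine Learning, 1987.
- Rucker, Ash, Langford, Mineiro, Momennejad. Eigen memory trees. arXiv:2210.14077, 2022.
- Sun, Beygelzimer, Daumé, Langford, Mineiro. Contextual memory trees. ICML, 2019. arXiv:1807.06473.
- Wikum, Mishra, Saberi, Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.

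## A Theorems and proofs

In A.1–A.4, fix a reference tree. An item is *clean* if it accepts every literal on its key's path in that tree. We use $K\ge144$, $H\le\sqrt K/3$ and $K^\eta=3H$ throughout.

### A.1 Useful literals

**Lemma A.1.** Suppose unclean items carry at most a $\gamma$ fraction of $w(A)$, and each memory carries at most a $1/(2b)$ fraction. Then FindLiteral$(A,\mu)$ succeeds for every $\mu$.

*Proof.* Normalize $w(A)=1$, and route the clean items through the reference tree by their keys. Follow the heavier child from the root to a leaf. That leaf has weight at most $1/2$, so the side branches of the path, of which there are at most $h$, carry at least $1/2-\gamma\ge\gamma$.

Take the first side branch whose weight $a$ is at least $\gamma/h$, and let $f$ be the literal leading into it. Earlier side branches carry at most $\gamma$ in total. The weight $a'$ that continues along the path therefore satisfies $a'\ge1-a-2\gamma$. Also $a'\ge a$, so $a\le1/2$.

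Cleanliness gives $p(f)\ge a$ and $p(\neg f)\ge a'$. No item accepts both literals, so both fractions lie in $[\gamma/h,1-\gamma/h]$.

The function $t^{1-\eta}-t$ is concave. At $t=\gamma/h$ it is at least $(\gamma/h)(3H-1)\ge2\gamma$. At $t=1/2$ it is at least $\eta(\ln2)/2\ge0.8/\ln K\ge2\gamma$. Hence $a^{1-\eta}\ge a+2\gamma$, and
$$p(f)^{1-\eta}+p(\neg f)^{1-\eta}\ge a^{1-\eta}+a'\ge1=\mu(f)+\mu(\neg f).$$
So $f$ or $\neg f$ is useful. ∎

### A.2 Load and depth

**Lemma A.2.** Cover$(v,E)$ has the following properties.

1. It drops weight at most $\gamma w(E)+K^2w(\text{unclean items of }E)$.
2. It creates a bucket of size at most $bK^2$ and at most $K^3$ children, each with at most $K^2$ literals.
3. Every child $u$ is reached by a key and has $\nu(u)\le\nu(v)/\sqrt K$. Moreover $\sum_u\nu(u)\le H^7\nu(v)$.

*Proof.* At each call of FindLiteral we have $w(A)>\gamma w(R)$, so no memory exceeds a $1/(2b)$ fraction of $w(A)$. If the call fails, Lemma A.1 shows that the unclean weight exceeds $\gamma w(A)>\gamma^2w(R)$. This proves (1).

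Each literal multiplies $w(A)$ by a factor in $[\gamma/h,1-\gamma/h]$. So a conjunction has at most $1+hK\ln K\le K^2$ literals, and its child $u$ takes a fraction $p_u\in[\gamma^2/h,\gamma]$ of the current $w(R)$.

The fractions of $w(R)$ removed by all iterations except the last sum to at most $\ln K$. With the last included, they sum to at most $2H$. There are therefore at most $2HhK^2\le K^3$ children and at most $4HbK\le bK^2$ bucket entries. This proves (2).

The keys of the items in $A$ always satisfy $v\wedge C$. Thus the conditional distributions are defined, and each child is reached by a key. Multiplying the conditional probabilities of the successive literals gives $\nu(u)/\nu(v)\le p_u^{1-\eta}$. This is at most $3H/K\le1/\sqrt K$. Since $p_u\ge K^{-3}$, it is also at most $27H^3p_u$. Summing over children gives at most $54H^4\le H^7$. ∎

Every node made by Cover has $\nu(v)\ge1/(2n)$, so its level is at most $2\ln(2n)/\ln K$. Consequently, in both trees built by Cover,
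$$\text{there are at most }H\text{ levels, and }\sum_{v\text{ on a level}}\nu(v)\le\Gamma. \tag{1}$$
Each such tree has at most $2nH\Gamma$ nodes, and each path has at most $K^3$ literals.

**Lemma A.3.** With probability at least $1-\gamma$ over the first $m_0$ queries, a fresh query reaches at most $6H\Gamma$ nodes in expectation, in any tree built by Cover.

*Proof.* There are at most $(2N+1)^{K^3}$ conjunctions of at most $K^3$ literals. If one has probability at least $1/n$, the Chernoff bound shows that its empirical frequency is below half its probability with chance at most $e^{-m_0/(8n)}$. By a union bound, with probability at least $1-\gamma$ all of them satisfy $\Pr_D[C]\le4\nu(C)+1/n$. For a node this gives $\Pr_D[v]\le6\nu(v)$. Now sum using (1). ∎

### A.3 Exploration

**Lemma A.4.** If $\varepsilon\le K^{-3}$, the temporary tree has expected error at most $2/\sqrt K$.

*Proof.* The target of a found pair is returned, so it suffices to bound the probability of being lost. Fix a level and condition on the earlier ones. Let $P_v$ be the probability that a pair's route passes through $v$. Let $\varepsilon_v$ be the probability that it does so and the reference tree errs on it. Each pair has one route, so $\sum_vP_v\le1$ and $\sum_v\varepsilon_v\le\varepsilon$. A record is unclean exactly when the reference tree errs on it.

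A pair routed through $v$ is recorded there with probability $1/|S_v|$, whichever pair it is. The records at $v$ are therefore i.i.d. from $D$ conditioned on passing through $v$, and they arrive at rate $P_v/|S_v|$ per round.

By (1), $\sum_v|S_v|\le2n\Gamma$. Nodes with rate below $\gamma/(2n\Gamma)$ thus have total mass at most $\gamma$. Any other node expects at least $2M$ records, and gets fewer than $M$ with probability at most $e^{-M/4}\le\gamma$.

Suppose $v$ gets $M$ records. By Lemma A.2(2), Cover has at most $(n+1)^{bK^2}(2N+1)^{K^5}$ possible choices of bucket and tests. By Hoeffding's inequality and a union bound, except with probability $\gamma$, the true fraction lost at $v$ exceeds the empirical fraction by at most $\gamma$. A record that is not dropped is not lost at $v$. By Lemma A.2(1), the expected empirical fraction lost is at most $\gamma+K^2\varepsilon_v/P_v$.

The level therefore loses expected mass at most $5\gamma+K^2\varepsilon\le6\gamma$. All levels together lose at most $6H\gamma\le2/\sqrt K$. ∎

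### A.4 Learning proof

We now prove Theorem 3.1.

**Step 6 is possible.** Given $s>2b$ keys, follow the heavier child in the reference tree. More than $s/2$ keys leave this path, so some side branch takes at least $s/(2h)$, and its sibling takes at least as many. The router at that node qualifies. The resulting decision tree has $O(n)$ nodes and depth $O(H^2)$.

**Storage and self-consistency.** In step 4 each memory has at most one item, which goes to one bucket, goes to one child, or is dropped. A stored item accepts all literals on the path to its bucket, so its key reaches that bucket. Step 5 can only enlarge the returned sets, and step 6 places the remaining memories by their keys. So each memory is stored once and is returned for its own key.

After step 5, every node with children has more than $K^6$ memories in its subtree. There are at most $Hn/K^6$ such nodes, and the children of each carry at most $K^5$ literals in total. The space is therefore $O(n)$.

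**Error.** Consider all $m_2$ pairs drawn in step 2, including those whose targets were never discovered. Let $\hat\varepsilon$ be the fraction on which the reference tree errs, so $\mathbb E\hat\varepsilon\le K^{-7}$. If the item of memory $i$ is unclean, the reference tree errs on more than a $K^{-4}$ fraction of $E_i$. The unclean weight is thus at most $K^4\hat\varepsilon$.

The final tree can miss one of these pairs in three ways.

- Its target was not discovered. By Lemma A.4, the expected fraction is at most $2/\sqrt K$.
- Its item was dropped. Summing Lemma A.2(1) over levels, the expected fraction is at most $H(\gamma+K^6\mathbb E\hat\varepsilon)\le2H\gamma$.
- Its query fails a literal on the path to its memory. The fraction is at most $K^3K^{-4}=\gamma$.

There are $\exp(O(n\ln(2nN)))$ trees of space $O(n)$. For large enough $C_0$, Hoeffding's inequality shows that, except with probability $\gamma$, each has true error at most its empirical error plus $\gamma$. The expected error is at most $2/\sqrt K+2H\gamma+3\gamma\le3/\sqrt K$.

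**Time.** A reached node made by Cover costs $O(bK^2+K^6)$, and the decision tree adds $O(H^2+b)$. Lemma A.3 now gives part 3. Training takes at most $m_0+Hm_1+m_2=O(nW\ln(2nN))$ rounds. It makes $O(K^5)$ oracle calls at each of $O(nH\Gamma)$ nodes, and at most $n$ more in step 6. ∎

### A.5 Learning without self-consistency

We prove Claim 3.2. Let queries be uniform on $\{0,1\}^{\log_2n}$, let the routers be the coordinates, and fix any keys. The target of $x$ is $\sigma(x)$, for a uniformly random function $\sigma$ into $[n]$. The complete tree storing $\sigma(x)$ at leaf $x$ has zero error.

For each $x$, list the memories tried on $x$ in training, followed by those that the final tree returns for $x$. The lists have total length at most $n^2/25$, so at most an $8/25$ fraction of them are longer than $n/8$.

Fix $x$ and all randomness except $\sigma(x)$. Until $\sigma(x)$ appears in the list of $x$, the run agrees with the run in which $x$ always earns zero reward, and that run does not depend on $\sigma(x)$. So $\sigma(x)$ is among the first $n/8$ entries with probability at most $1/8$. The expected success probability is at most $8/25+1/8<1/2$. ∎

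### A.6 The hard instance

The rest of the appendix proves Theorem 3.3, and uses its own notation. All estimates hold for large $n$, uniformly in $\varepsilon$. Set
$$h=\Big\lfloor\log_2\frac n{30\ln n}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\qquad q=(\ln n)^{-1/5},\qquad u_j=e^{-\kappa(L-j)/(L-1)}\quad(j\in[L]).$$
A *digit* is a random $d\in[L]$ with $\Pr[d\le j]=u_j$. Write $a_j=\Pr[d=j]$. Since $\kappa\ge\ln\ln n$ and $\kappa/(L-1)\le q^2$,
$$a_1=e^{-\kappa}\le q^2,\qquad a_j\le q^2u_j\quad(j\ge2). \tag{2}$$
We are in the *exact case* if $\kappa=\sqrt{\ln n\ln\ln n}$. Otherwise we are in the *noisy case*, where $a_1=\varepsilon/\ln n$.

**Tables.** Give each memory $i$ an independent uniform string $\beta^i\in\{0,1\}^L$. A *table* assigns to every memory an independent digit $d$ and an independent uniform $\alpha\in\{0,1\}^{h-L}$. The memory's *address* in this table is $\beta^i$ with bit $d$ flipped, followed by $\alpha$.

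For every binary string $v$ of length less than $h$, create a block of $B=n^2Q$ routers named $(v,1),\dots,(v,B)$. Choose the indices $k_v\in[B]$ independently and uniformly. The *planted* routers $(v,k_v)$ all share one table. Every other router is a *decoy* and has its own independent table.

**Queries.** A point is a pair $x=(i,\omega)$, where $\omega$ contains a Bernoulli$(q)$ coin and a fair coin for each router name. Under $D$, the index $i$ is uniform, the coins are independent, and the target is $i$. The key $z_i$ is $i$ together with an independent draw of the coins. A filter tree sees a point only through routers.

**Routers.** Consider a router in block $v$, where $|v|=j-1$. On input $(i,\omega)$, it uses $\beta=\beta^i$, the entry for $i$ in its table, and its own coins. Its output is:

- If $j\le L$ and $v$ is not a prefix of $\beta$: the bit $\beta_j$.
- If $j\le L$ and $v$ is a prefix of $\beta$: the bit $\beta_j\oplus f$, where $f=0$ if $d>j$, $f=1$ if $d=j$, and $f$ is the Bernoulli$(q)$ coin if $d<j$.
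- If $j>L$: bit $j$ of the address when $v$ is a prefix of the address, and the fair coin otherwise.

In the noisy case we make one change: all routers of the root block output $\beta_1$.

**Lemma A.5.** With probability $1-o(1)$, the tree with router $(v,k_v)$ at each node $v$ satisfies part 1 of Theorem 3.3.

*Proof.* In the exact case, whenever $v$ is a prefix of the address, the router at $v$ outputs the next address bit. For $j>L$ this is the definition. For $j\le L$, either $v$ differs from the prefix of $\beta$, so that $d<j$, or it agrees, so that $d\ge j$. The first two rules give the right bit in these two cases. Hence every key and query reaches its address, and the error is zero.

In the noisy case the same holds for all memories with $d\ne1$. By Markov's inequality, the others make up at most an $\varepsilon$ fraction with probability at least $1-1/\ln n$.

In both cases the keys reach independent uniform leaves. Indeed, the first $L$ bits of a key's path equal $\beta$ XOR an offset independent of $\beta$, and the later bits are uniform. The mean leaf size lies in $[30\ln n,60\ln n]$. By Chernoff and union bounds, with probability $1-o(1)$ every leaf has between $1/2$ and $3/2$ times the mean. This gives both the leaf size and the balance. ∎

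### A.7 The oracle returns only decoys

**Lemma A.6.** With probability at least $1-1/n$, the reduction receives no planted router.

*Proof.* Fix the reduction's randomness, the strings $\beta^i$ and the keys. The distribution $D$ does not depend on the tables or the indices $k_v$. Let $\mathcal G_v$ consist of all decoys and the planted router of block $v$. Run the reduction for at most $Q$ calls with its oracle restricted to $\mathcal G_v$.

Condition on $k_{v'}$ for all $v'\ne v$. The names in $\mathcal G_v$ are then fixed, and its tables are i.i.d. whatever the value of $k_v$. So the run is independent of $k_v$, and it receives $(v,k_v)$ with probability at most $Q/B$. There are fewer than $n$ blocks, so with probability at least $1-1/n$ none of these runs receives a planted router.

On this event the true run agrees with all of them, by induction on calls. If the histories agree, the next scores agree. The maximizer over $\mathcal G$ belongs to some $\mathcal G_v$ and is the maximizer there, so it is a decoy. It is therefore the maximizer in every $\mathcal G_{v'}$. ∎

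### A.8 Tests built from decoys

Condition on the indices $k_v$. The *type* $s_i$ of memory $i$ consists of $\beta^i$ and its entries in all decoy tables. The types are i.i.d. Write $\Pr_0$ and $\mathbb E_0$ for an experiment with a fresh type $s$ and fresh coins.

We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10) in the following form. Let $Y_1,Y_2,\dots$ be finitely many independent bits, each taking both values with probability at least $\lambda$. Let $\chi_g$ be $Y_g$ standardized to mean zero and variance one, and expand a function of the bits as $F=\sum_S\hat F(S)\prod_{g\in S}\chi_g$. If $p>2$ and $0\le r\le\lambda^{1-2/p}/(p-1)$, then
$$\sum_Sr^{|S|}\hat F(S)^2\le\|F\|_{p/(p-1)}^2. \tag{3}$$

**Lemma A.7.** Let $c=\ln\ln n/(20\kappa)\le1/20$. If an event $F$ is determined by $\beta$ and the outputs of decoys outside the root block, then
$$\mathbb E_0\big[\Pr\nolimits_0[F\mid s]^2\ \big|\ \beta\big]\le\Pr\nolimits_0[F\mid\beta]^{1+c}.$$

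*Proof.* Condition on $\beta$. The pairs (table entry, output $Y_g$) are independent across decoys. Ignore the decoys whose output is now constant. For the rest, let
$$r_g=\frac{\operatorname{Var}(\mathbb E_0[Y_g\mid s])}{\operatorname{Var}(Y_g)}.$$

For a decoy with $2\le j\le L$, the bit $f$ has mean $m=qu_{j-1}+a_j\in[qu_j,1/2]$. By (2),
$$r_g\le\frac{q^2u_{j-1}+a_j}{m(1-m)}\le\frac{2q^2u_j}{qu_j/2}=4q.$$
For a decoy with $j>L$, the output is a fair bit, and $r_g$ is the probability that $v$ is a prefix of the address. Given $\beta$, this requires one particular digit, so $r_g\le q^2$. In both cases each output value has probability at least $qu_1\ge e^{-2\kappa}$. Put $\lambda=e^{-2\kappa}$.

The variables $\mathbb E_0[\chi_g\mid s]$ are independent, with mean zero and variance $r_g$. Since the outputs are also independent given $s$, the left side of the lemma equals $\sum_S\hat F(S)^2\prod_{g\in S}r_g$, where $F$ now denotes the indicator.

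Choose $p$ with $1-2/p=c$. Then $p-1\le2$ and $\lambda^c=(\ln n)^{-1/10}\ge8q$. So (3) applies with $r=4q$, and its right side is $\Pr_0[F\mid\beta]^{1+c}$. ∎

### A.9 Lower bound proof

**Lemma A.8.** With probability $1-o(1)$, every filter tree over decoys with space at most $nT$ and query time at most $T$ has error above $1/2$.

*Proof.* Note that $T\le n^{1/1000}$, $T\to\infty$, and $n^{-c/10}=T^{-5}$. Let $\xi=10Te^{-\kappa}$ in the exact case and $\xi=0$ in the noisy case. In the exact case $\tau=\kappa$, so $\xi=o(1)$ in both.

**The top of a tree.** Call a node *hot* if it is reached with probability at least $n^{-1/5}$ under $D$. The *frontier* consists of the non-hot children of hot nodes. The *top* consists of the hot and frontier nodes, marked as such, with their tests but without their buckets.

By the time bound, the tests in the top have total size at most $Tn^{1/5}$, and so do the hot buckets. Since $\ln N=O(n^{1/20})$, a fixed family of at most $\exp(n^{0.3})$ tops contains all possibilities. This family does not depend on the types.

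**A simplified walk.** For each top in the family, consider the walk that evaluates the tests at the children of reached nodes in a fixed order, with two changes. It substitutes $\beta_1$ for the value of every root-block router. It aborts just before the total size of its evaluated tests would exceed $10T$.

Let $F_u$ be the event that this walk finishes and reaches frontier node $u$. Let $Z$ be the event that it consults a root-block router whose actual value is not $\beta_1$. At most $10T$ of the events $F_u$ hold at once. Outside $Z$, the walk agrees with the actual one until it finishes or aborts.

The simplified walk does not depend on the root-block tables, and it consults at most $10T$ routers. In the exact case each root-block router differs from $\beta_1$ with probability $e^{-\kappa}$, and in the noisy case none differs. Thus
$$\Pr\nolimits_0[Z]\le\xi,\qquad \Pr\nolimits_0[F_u\setminus Z]\ge(1-\xi)\Pr\nolimits_0[F_u]. \tag{4}$$
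Define $\psi_u(s)=\Pr_0[F_u\mid s]$ and $\phi(s)=\min\{1,\sum_u\psi_u(s)^2\}$.

**Concentration.** For every top, consider the functions $\phi(s)$, $\Pr_0[Z\mid s]$, and $\Pr_0[F_u\setminus Z\mid s]$ for each $u$. They take values in $[0,1]$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each has an average over $s_1,\dots,s_n$ within $n^{-1/3}$ of its expectation. Assume this from now on. Averaging the conditional probability of an event over $s_1,\dots,s_n$ gives its probability under $D$.

Fix a tree as in the lemma. On $F_u\setminus Z$ the actual query reaches $u$, which is not hot. By (4) and concentration, $\Pr_0[F_u]\le4n^{-1/5}$. The string $\beta$ is uniform on at most $n^{1/10}$ values, so $\Pr_0[F_u\mid\beta]\le4n^{-1/10}$ for every $\beta$. Lemma A.7 gives
$$\mathbb E_0\phi\le(4n^{-1/10})^c\sum_u\Pr\nolimits_0[F_u]\le40T^{-4}. \tag{5}$$

**Success probability.** Let $c_i$ be the number of frontier nodes whose subtrees store memory $i$. Then $\sum_ic_i\le nT$. A successful query satisfies at least one of the following conditions.

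1. Its target is in a hot bucket. This has probability at most $Tn^{-4/5}$.
2. Its cost exceeds $10T$. This has probability at most $1/10$.
3. The event $Z$ holds. This has probability at most $\xi+n^{-1/3}$.
4. The event $F_u$ holds for some $u$ whose subtree stores the target.

Given target $i$, condition 4 has probability at most the minimum of $1$ and a sum of $c_i$ of the values $\psi_u(s_i)$. By Cauchy–Schwarz, this is at most $\sqrt{c_i\phi(s_i)}$. Applying Cauchy–Schwarz again, with (5), bounds its overall probability by
$$\frac1n\sum_i\sqrt{c_i\phi(s_i)}\le\sqrt{T\,(40T^{-4}+n^{-1/3})}=o(1).$$
So the tree succeeds with probability at most $1/10+o(1)<1/2$. ∎

By Lemmas A.5, A.6 and A.8, with probability $1-o(1)$ over the instance and the reduction's randomness, the instance satisfies part 1 of Theorem 3.3 and the output fails at least one of the three bounds in part 2. By averaging, some fixed instance satisfies part 1 and defeats the reduction with probability $1-o(1)$. This proves Theorem 3.3. ∎
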